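# How large must a network be to serve its minority groups?

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of how overparameterization affects minority groups rests mostly on models with fixed features and Gaussian-like data. We study deep networks in which every layer is trained, and we allow the labels of the majority to be arbitrary. Suppose that a group contributes $n_0$ of the $n$ training samples, and that its membership and labels are computed by a bounded-depth network of size $s$. We show that without group annotations, the minimax error on this group of a network with $N=\gamma n$ neurons is
$$\frac{s}{n_0}\max\Big\{1,\frac1\gamma\Big\}$$
up to logarithmic factors. Gibbs sampling of the ordinary training loss, with i.i.d. polynomial-tailed weights, attains this rate at every size. Once $\gamma$ exceeds a polylogarithmic factor, so does a random interpolating network. For noisy or overlapping groups and polynomially large $N$, we compute the minority risk of a random interpolating network, up to an error governed by the group's own sample size. The formula shows exactly what subsampling the majority can repair.

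## 1 Introduction

Large models are trained to minimize an average loss, and they are then used on people who make up a small part of that average. Whether increasing model size helps these people is disputed. Sagawa et al. [1] exhibit overparameterized models that fit the majority with a spurious feature and memorize the minority. Pham et al. [2] find that larger networks usually do at least as well on the worst group. Idrissi et al. [3] find that discarding majority samples is competitive with much more elaborate remedies.

Maity et al. [4] took up the question theoretically. They derived the limiting minority risk of random feature regression for two linear groups with a common feature distribution, and observed that it decreases with width. They left classification and unequal feature distributions open. Their model also cannot describe competition between groups for *learned* features. Can a large, complicated or noisy majority use up the capacity that a small group needs? How large must the network be to prevent this?

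We answer these questions for deep networks trained by sampling. The answer is that *about one neuron per training sample is necessary and sufficient to insulate every simple group from the rest of the data*. Our contributions are the following.

1. We bound the risk on a group in terms of that group's sample size and complexity alone. The bound holds for every data distribution and every network size (Theorem 1), and it extends to interpolating networks (Theorem 2). The learner is never told what the groups are.
2. We prove a matching lower bound for all training algorithms and all feed-forward networks (Theorem 3). The minimax minority risk keeps improving long after interpolation becomes possible.
3. We compute the risk of random interpolating networks on noisy and overlapping groups (Theorem 4), and use it to identify the effect of subsampling (Corollary 1).

A bound on the overall error does not give such results. Restricting it to a group charges the complexity of the whole data set to that group's few samples. Our bounds remain informative for a group with polylogarithmically many samples among $n$ samples with incompressible labels.

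## 2 Problem setup

### 2.1 Data generating process

The training set $S=\{(x_i,y_i)\}_{i=1}^n$, with $n\ge3$, is drawn i.i.d. from a distribution
$$P=\pi_0P_0+(1-\pi_0)P_1$$
on $[-1,1]^d\times[0,1]$. Here $P_0$ is the group under study and $P_1$ is everyone else. We write $n_0=\pi_0n$ and measure the minority risk by
$$R_0(f)=\mathbb E_{P_0}[(f(x)-y)^2].$$
For binary labels and predictions this is the classification error.

Let $A$ be a region with $P_0(x\in A)=1$. We call the group *identifiable* if also $P_1(x\in A)=0$. Overlapping groups, such as those of [4], are treated in Section 3.1.

A *circuit* is a directed acyclic graph whose sources are inputs. Each other node, called a *gate*, outputs the positive part of an affine function of its parents. The *size* of a circuit is its number of gates plus its number of edges. Fix $\delta\in(0,1)$ and $B\ge n+N+d$, where $N$ is the number of neurons of the trained network.

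**Assumption 1.** There is a circuit of size $s$ and depth $L$, with coefficients bounded by $B$, two of whose gates compute functions $G,p:[-1,1]^d\to[0,1]$. The first satisfies $P(G(x)\ne\mathbf 1_A(x))\le\delta/n$.

Thus $G$ recognizes the region, and $p$ is a benchmark predictor for it. Neither is known to the learner. Their complexity is
$$K=sL\log B+\log(1/\delta).$$

### 2.2 Deep network model

We use the general feed-forward architecture, as in [17], in which each neuron sees the input and all earlier neurons. With the clipped ReLU $\sigma(t)=\min\{t_+,1\}$ and fan-in $d_j=d+j-1$, set
$$z_j(x)=\frac{\langle w_j,(x,h_1(x),\dots,h_{j-1}(x))\rangle}{\sqrt{d_j}},\qquad h_j(x)=\sigma\big(b_j+a_jz_j(x)\big).$$
The network of size $N$ outputs $h_N$. All weights $w_j$, biases $b_j$ and gains $a_j$ are trained. Following [4], the overparameterization ratio is $\gamma=N/n$.

**Assumption 2.** Under the initialization $\Pi$, all parameters are i.i.d. with density $\rho$. This density is even, is nonincreasing on $[0,\infty)$, and has variance one. Moreover $\log\rho$ is Lipschitz, and $\rho(t)\ge c_0(1+|t|)^{-c_1}$ for some $c_0,c_1>0$.

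Any standardized Student distribution with more than two degrees of freedom qualifies. Throughout, $c$ and $C$ denote positive constants that depend only on $\rho$.

### 2.3 Training of the network

#### 2.3.1 Empirical risk minimization (ERM)

For an inverse temperature $\beta>0$, define
$$W_S(f)=\exp\Big(-\beta\sum_{(x,y)\in S}(f(x)-y)^2\Big),\qquad Z_N(S)=\mathbb E_\Pi[W_S(h_N)].$$
The trained network $\hat f$ is one draw from the distribution with density $W_S(h_N)/Z_N(S)$ with respect to $\Pi$. This is the equilibrium of Langevin training with the penalty $-\log\rho$ on each parameter.

For $\beta=\infty$, $W_S(f)$ is the indicator that $f$ interpolates $S$. Then $\hat f$ is a random global minimizer of the empirical risk, as in [10, 11]. It may be defined arbitrarily when $Z_N(S)=0$. Only for $\beta=\infty$ do we need the inputs to be distinct.

**Assumption 3.** The labels lie in $\{0,1\}$. For some $\Delta\in[1/B,1]$, two independent inputs satisfy $\|x-x'\|_\infty<\Delta$ with probability at most $\delta/n^2$.

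#### 2.3.2 Majority group subsampling

If annotations are available, each majority sample can be kept independently with a fixed probability. Given its size, the retained set is an i.i.d. sample from a mixture with a larger $\pi_0$. Our results therefore apply to it as well.

## 3 Minority risk of deep networks

| Notation | Description |
|---|---|
| $n,\ n_0$ | Total and expected minority sample sizes |
| $N,\ \gamma$ | Number of neurons and the ratio $N/n$ |
| $K$ | Complexity of the region and of its predictor |
| $I,\ m$ | The set $\{i:x_i\in A\}$ and its size |
| $S_{\rm in},\ S_{\rm out}$ | Samples inside and outside $A$ |

We split the minority risk into two terms by comparing the network with one that has $k$ more neurons. The proofs of the lemmas and theorems are in the appendices.

**Lemma 1.** Let the group be identifiable, and let $\beta\in(0,\infty]$ and $k\ge1$. Define
$$\mathscr F=\log\frac{Z_N(S_{\rm out})}{Z_{N+k}(S)},\qquad \mathscr C=\log\frac{Z_{N+k}(S)}{Z_N(S)}.$$
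With probability at least $1-\delta$, whenever $Z_N(S)$ and $Z_{N+k}(S)$ are positive,
$$(1-e^{-\beta})\,m\,R_0(\hat f)\le\mathscr F+\mathscr C+\log(1/\delta).$$

**The fitting term.** The term $\mathscr F$ is the cost of accommodating the group when $k$ new neurons are provided for the purpose. It can be bounded without reference to the other samples. Assumptions 1 and 2 are in force from here on.

**Lemma 2.** Let $s\le n$ and $k=s+10$, and suppose that $G(x_i)=\mathbf 1_A(x_i)$ for all $i$. If $\beta\le1$, then
$$\mathscr F\le\beta\sum_{i\in I}(p(x_i)-y_i)^2+CsL\log B.$$
If $\beta=\infty$, the labels are binary, and $p(x_i)=y_i$ for $i\in I$, then $\mathscr F\le CsL\log B$.

**The crowding term.** The term $\mathscr C$ measures how much the whole training set would gain from $k$ more neurons. This is where the majority can do harm. The next lemma shows that in a large network the gain is negligible, whatever the data.

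**Lemma 3.** For every data set $S$ of size $n$ and every $\beta\in(0,\infty]$,
$$N\ge C\sqrt{\log n}\,\Big(k+\log\frac1{Z_N(S)}\Big)\quad\Longrightarrow\quad\mathscr C\le1+2k\log(d+N+k).$$

For finite $\beta$ we always have $\log(1/Z_N(S))\le\beta n$. For interpolation we use the following bound.

**Lemma 4.** Let $\beta=\infty$ and $N\ge C\sqrt n$. If the labels are binary and $\|x_i-x_j\|_\infty\ge\Delta$ for all $i\ne j$, then
$$\log(1/Z_N(S))\le Cn\log(n+N+d+1/\Delta).$$

Combining the lemmas gives our two upper bounds. The first covers regression and classification, with no assumption on the labels.

**Theorem 1 (Every size).** Let the group be identifiable, and let $0<\beta\le\beta_N:=\min\{1,c\gamma/\sqrt{\log n}\}$. With probability at least $1-4\delta$,
$$R_0(\hat f)\le e^{\beta}R_0(p)+\frac{CK}{\beta n_0}.$$
In particular, if $R_0(p)=0$ and $\beta=\beta_N$, then
$$R_0(\hat f)\le\frac{CK}{n_0}\max\Big\{1,\frac{\sqrt{\log n}}{\gamma}\Big\}.$$

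With $\beta=\varepsilon\le\beta_N$, the network is within $O(\varepsilon)$ of the benchmark on any such group with $n_0\ge K/\varepsilon^2$. The learner does not depend on the group, so a union bound makes the guarantee simultaneous over a finite family of groups.

**Theorem 2 (Interpolation).** Let $\beta=\infty$, let Assumption 3 hold, and let the group be identifiable with $R_0(p)=0$.

(a) If $N\ge Cn\log^{3/2}B$, then $R_0(\hat f)\le CK/n_0$ with probability at least $1-4\delta$.

(b) Let $N_1\ge C\sqrt n$ and $B\ge n+2N_1+d$. If $N$ is drawn uniformly from $\{N_1,\dots,2N_1-1\}$, then
$$\mathbb E[R_0(\hat f)]\le\frac{CK}{n_0}\Big(1+\frac n{N_1}\Big)+4\delta.$$

No training method improves on this dependence on size.

**Theorem 3 (Lower bound).** Let $\pi_0\le1/2$, let $r$ be an integer with $1\le r\le\pi_0\min\{n,N\}$, and let $d=4\min\{n,N\}+1$. Consider any algorithm that maps $n$ unannotated samples to a feed-forward network with at most $N$ neurons and arbitrary activation functions. There is a distribution with binary labels and an identifiable group of mass $\pi_0$ such that
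$$\mathbb E[R_0(\hat f)]\ge\frac1{160}\cdot\frac r{n_0}\max\Big\{1,\frac1\gamma\Big\}.$$
A circuit of size $O(r)$, depth $O(1)$ and coefficients $O(n)$ computes the membership and the labels of this group without error. Assumption 3 holds with $1/\Delta$ polynomial in $n/\delta$. If $N\ge n$, the bound holds even when the algorithm is told $A$.

**Trend in the minority risk.** For noiseless groups of bounded depth, Theorems 1 and 3 determine the minimax risk as $(s/n_0)\max\{1,1/\gamma\}$, up to logarithms, whenever this quantity is below a constant. The risk falls like $1/\gamma$ until $\gamma$ is about one, and then stays at the rate available with annotations. Interpolation is already possible with $O(\sqrt n)$ neurons. There is therefore a long range of sizes in which the training error can be zero and added neurons still improve the minimax minority risk.

### 3.1 Limiting risk for noisy and overlapping groups

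We now let the group be noisy and overlap with the rest of the population. Let $\eta(x)=P(y=1\mid x)$ and $\eta_0(x)=P_0(y=1\mid x)$. Write $p(1\mid x)=p(x)$ and $p(0\mid x)=1-p(x)$, and likewise for $\eta$.

The key fact is that a large random network can simulate independent coin flips at the training points, at polylogarithmic cost.

**Lemma 5.** Let $\beta=\infty$, $s\le n$ and $N\ge\max\{d,C(n/\Delta)^5\}$. Suppose that the labels are binary, that $\|x_i-x_j\|_\infty\ge\Delta$ for $i\neq j$, and that $G(x_i)=\mathbf 1_A(x_i)$ for all $i$. Then
$$Z_N(S)\ge e^{-CsL\log^3B}\,Z_N(S_{\rm out})\prod_{i\in I}p(y_i\mid x_i).$$

**Theorem 4 (Exact risk).** Let $\beta=\infty$, let Assumption 3 hold, and let $N\ge\max\{d,C(n/\Delta)^5\}$. With the convention $0/0=0$, define
$$R_0^\star=\mathbb E_{P_0}\big[\eta(1-\eta_0)+\eta_0(1-\eta)\big],\qquad \chi^2=\mathbb E_P\Big[\mathbf 1_A\frac{(\eta-p)^2}{p(1-p)}\Big].$$
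For any group, identifiable or not, with probability at least $1-6\delta$,
$$\Big|\sqrt{R_0(\hat f)}-\sqrt{R_0^\star}\Big|\le C\sqrt{\frac{K\log^2B+n\chi^2}{n_0}}.$$

If $\eta=p$ on $A$, then $\chi^2=0$ and the rate is parametric in $n_0$, up to logarithms. Nothing is required of $\eta$ outside $A$. For an identifiable group, $R_0^\star=\mathbb E_{P_0}[2\eta_0(1-\eta_0)]$. This is the limiting nearest neighbor risk [24] of that group on its own.

### 3.2 Limiting risk for majority group subsampling

Let $\pi=1-\pi_0$. Let $q_0,q_1$ be the feature densities of $P_0,P_1$ with respect to a common measure, and define $\eta_1$ and $R_1^\star$ for $P_1$ as above.

**Corollary 1.** The limit in Theorem 4 is
$$R_0^\star=\mathbb E_{P_0}[2\eta_0(1-\eta_0)]+\mathbb E_{P_0}\Big[\frac{\pi q_1}{\pi q_1+(1-\pi)q_0}(\eta_1-\eta_0)(1-2\eta_0)\Big].\tag{1}$$

(a) If $\eta_0=\eta_1$ wherever $q_0q_1>0$, subsampling leaves $R_0^\star$ unchanged.

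(b) Suppose that $\eta_0,\eta_1$ are $\{0,1\}$-valued and disagree on a part of $\{q_0q_1>0\}$ of positive measure. Then $R_0^\star/R_1^\star=\pi/(1-\pi)$, and $\max\{R_0^\star,R_1^\star\}$ is uniquely minimized at $\pi=1/2$.

*Proof.* The integrand of $R_0^\star$ equals $\eta_0+\eta(1-2\eta_0)$. Substituting Bayes' rule for $\eta$ gives (1), and (a) follows. In case (b), put
$$J(\pi)=\int_{\eta_0\ne\eta_1}\frac{q_0q_1}{\pi q_1+(1-\pi)q_0}.$$
Then $R_0^\star=\pi J(\pi)$ and $R_1^\star=(1-\pi)J(\pi)$. The first is strictly increasing in $\pi$, the second is strictly decreasing, and they agree at $1/2$. ∎

**ERM vs subsampling.** Imbalance affects the limiting risk only where the groups overlap and have different label distributions. Under pure covariate shift it has no effect. For conflicting noiseless labels, the customary choice of equal group sizes gives the best limiting worst-group risk.

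## 4 Related work

**Model size and group performance.** Besides [4], there are exact asymptotics for random feature regression under covariate shift [5], and for linear random features with heterogeneous groups [6, 7]. Two-layer networks with trained features have been studied for Gaussian mixture inputs [8] and for XOR data with a spurious coordinate [9]. These analyses specify the distribution of every group. Ours needs a description only of the region under study.

**Random interpolating networks.** Buzaglo et al. [10] prove generalization when a narrow teacher labels all of the data. Harel et al. [11], building on [12], add independent label noise of rate $\varepsilon$ and obtain the limit $2\varepsilon(1-\varepsilon)$ for threshold networks. Their error term grows like the square root of the number of neurons. Recent work treats continuous weights [13] and mean-field limits [14], and heavy-tailed weights are used for adaptive estimation in [15]. These results concern the overall risk.

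Nakkiran and Bansal [16] conjectured that interpolators reproduce the label distribution on each recognizable subpopulation, and proved this for nearest neighbors. Theorem 4 is a quantitative statement of this kind for deep networks, valid for groups of vanishing mass.

**Multi-group fairness.** Dedicated algorithms compete with a benchmark on every member of a supplied family of groups [18, 19]. The closest work to ours is that of Błasiok et al. [17]. They show that minimizing the *population* loss over networks gives multicalibration at all but a few sizes, and they leave sample complexity aside.

We borrow their idea of appending a small correcting network. We also use their telescoping over sizes in Theorem 2(b). Our guarantees hold for finite samples, including for networks that can fit arbitrary labels. Lemma 3 removes the exceptional sizes from the other upper bounds.

**Proof techniques.** Lemma 1 is the single-draw PAC-Bayes argument [20], with the posterior given $S_{\rm out}$ as the prior. The change of measure in Theorem 4 is a max-information argument [21]. Memorization with $O(\sqrt n)$ neurons is known [22], and the sawtooth circuit comes from [23]. The case $N\ge n$ of Theorem 3 is the classical argument by unseen points [25].

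## 5 Summary and discussion

Up to logarithms, we determined how the minimax risk on an unannotated group depends on network size. We also showed that sufficiently large random interpolating networks attain the optimal rate, and computed their risk on noisy and overlapping groups.

**What about gradient descent?** Theorem 3 applies to it. The upper bounds concern an equilibrium distribution, and we make no claim about the time needed to sample from it. The trend in $\gamma$ is a minimax statement, so it does not assert monotonicity for each individual distribution.

**Assumption implications.** The proofs use the skip connections, and we have not proved the upper bounds for strictly layered networks. They also use the polynomial tails. Some condition of this kind is to be expected, because Gaussian weights make the learner rotation invariant, and such learners cannot have sample complexity logarithmic in $d$ [26]. We have not optimized the polynomial size required in Theorem 4.

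**Practical implications.** Zero training error does not show that a network is large enough for its small groups. In our model, further size can replace group annotations when the group is recognizable from its features. When overlapping groups have conflicting labels, the second term of (1) persists throughout the range of Theorem 4, and rebalancing is still needed.

## Appendix A. Circuits inside a random network

The proofs of the upper bounds have three parts. This appendix shows that new neurons compute a prescribed circuit with probability that is not too small. Appendix B uses this to prove Theorems 1 and 2. Appendix D extracts independent coin flips from the network and proves Theorem 4. The lower bound is in Appendix C.

**Lemma 6 (One neuron).** Consider a neuron of fan-in $D$, and let $0<\lambda\le\min\{1/4,1/D\}$. Designate $e$ of its inputs, numbered $1,\dots,e$, and fix $\alpha_0,\dots,\alpha_e\in[-1/\lambda,1/\lambda]$. With probability at least $\lambda^{C(e+1)}$ over its parameters,
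$$\Big|b+\frac{a\langle w,v\rangle}{\sqrt D}-\alpha_0-\sum_{i=1}^e\alpha_iv_i\Big|\le\lambda\qquad\text{for all }v\in[-1,1]^D.$$

*Proof.* Impose the conditions
$$a\in[\lambda^3/2,\lambda^3],\qquad|b-\alpha_0|\le\lambda/2,\qquad|w_i-\alpha_i\sqrt D/a|\le1\ \ (i\le e),\qquad\sum_{i>e}|w_i|\le2D.$$
The last has probability at least $1/2$ by Markov's inequality. Each of the others confines one parameter to an interval of length at least $\lambda^3/2$ inside $[-\lambda^{-6},\lambda^{-6}]$. By the lower bound on $\rho$, each has probability at least $\lambda^C$ given the previous ones. When all the conditions hold, the error is at most $\lambda/2+3a\sqrt D\le\lambda$. ∎

**Lemma 7 (A circuit).** Let $F$ be a circuit of size $s'$ and depth $L'$, with fewer than $k$ gates. Its inputs are coordinates of $x$ and outputs of neurons $1,\dots,j$. Let $M\ge\max\{4,s',d+j+k\}$ bound its coefficients.

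There is an event of probability at least $M^{-Cs'L'}$, depending only on the parameters of neurons $j+1,\dots,j+k$, on which the preactivation of neuron $j+k$ is within $1/M$ of $F$. This holds for every $x$ and all parameters of the first $j$ neurons. The same statement holds with $3F-1$ in place of $F$.

*Proof.* The absolute coefficients at a gate sum to at most $M^2$. A gate at depth $t$ therefore has value at most $M^{2t}$. Put $\epsilon=M^{-2L'-3}$ and $\lambda=\epsilon^2$.

Assign the gates, in topological order, to neurons $j+1,j+2,\dots$. Apply Lemma 6 to each of these neurons. As targets, use the gate's bias and source coefficients multiplied by $\epsilon$, and its other coefficients unchanged.

For a gate $g$ we have $\epsilon g\le1$, so $\epsilon g$ equals $\sigma$ applied to $\epsilon$ times the preactivation of $g$. Let $e_t$ be the largest error $|h/\epsilon-g|$ over gates $g$ of depth at most $t$, where $h$ is the neuron assigned to $g$. Since $\sigma$ is 1-Lipschitz, $e_t\le\epsilon+M^2e_{t-1}$, with $e_0=0$. Hence $e_{L'}\le\epsilon M^{2L'}=M^{-3}$.

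Finally, apply Lemma 6 to neuron $j+k$, with coefficient $1/\epsilon$ on the neuron of the output gate. For the second statement use coefficient $3/\epsilon$ and bias $-1$. The error is at most $3M^{-3}+\lambda\le1/M$. Unused neurons are unconstrained. By independence, all the conditions hold with probability at least $\lambda^{C(s'+2)}$. ∎

We also need one bound on a typical neuron. Put $\tau=4\sqrt{\log(16n)}$. For any $n$ fixed inputs,
$$\Pi\Big(\max_{i\le n}|z_j(x_i)|\le\tau\ \Big|\ \text{neurons }1,\dots,j-1\Big)\ge\frac34.\tag{2}$$
Indeed, $\|w_j\|_2^2\le8d_j$ with probability at least $7/8$. Given such absolute values, the signs of the weights are independent and uniform. Hoeffding's inequality then bounds the probability of each event $|z_j(x_i)|>\tau$ by $2e^{-\tau^2/16}=1/(8n)$.

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Proof of Lemma 1

Condition on $I$ and $S_{\rm out}$, so that $S_{\rm in}$ consists of $m$ independent draws from $P_0$. Since $Z_N(S)\le Z_N(S_{\rm out})$, we may assume that $Z_N(S_{\rm out})>0$. Let $\Pi_{\rm out}$ be the distribution of the network trained on $S_{\rm out}$.

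The distribution of $\hat f$ has density $W_{S_{\rm in}}\cdot Z_N(S_{\rm out})/Z_N(S)$ with respect to $\Pi_{\rm out}$. Put $\bar\beta=1-e^{-\beta}$. For $t\in[0,1]$ we have $e^{-\beta t}\le1-\bar\beta t$, including when $\beta=\infty$. Thus $\mathbb E[W_{S_{\rm in}}(f)]\le e^{-\bar\beta mR_0(f)}$ for every fixed $f$, and
$$\mathbb E\Big[\frac{Z_N(S)}{Z_N(S_{\rm out})}e^{\bar\beta mR_0(\hat f)}\Big]=\mathbb E_{f\sim\Pi_{\rm out}}\Big[e^{\bar\beta mR_0(f)}\,\mathbb E[W_{S_{\rm in}}(f)]\Big]\le1.$$
Markov's inequality finishes the proof, because $\mathscr F+\mathscr C=\log(Z_N(S_{\rm out})/Z_N(S))$. ∎

### B.2 Proof of Lemma 2

Consider the circuit
$$F=(h_N-G)_++(p+G-1)_+.\tag{3}$$
It has size at most $s+9$ and depth at most $L+2$. It equals $h_N$ where $G=0$, and $p$ where $G=1$. Apply Lemma 7 with $j=N$ and $M=B+10$. The resulting event is independent of $h_N$ and has probability at least $B^{-CsL}$.

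Suppose that $\beta\le1$. On this event $|h_{N+k}-F|\le1/n$, so each squared loss changes by at most $2/n$. Therefore
$$W_S(h_{N+k})\ge e^{-2}\,W_{S_{\rm out}}(h_N)\,W_{S_{\rm in}}(p),$$
and taking expectations gives the claim.

For $\beta=\infty$, use the version of Lemma 7 with $3F-1$. Then $h_{N+k}=F$ wherever $F\in\{0,1\}$. Hence $h_{N+k}$ interpolates $S$ whenever $h_N$ interpolates $S_{\rm out}$. ∎

### B.3 Proof of Lemma 3

Call a neuron *silent* if it outputs zero on every training input. Neuron $j$ is silent if the event in (2) holds, $|a_j|\le1/\tau$, and $b_j\le-1$. Given the earlier neurons, this has probability at least $q=c/\tau$.

The number of silent neurons among the first $N$ thus stochastically dominates a $\mathrm{Binomial}(N,q)$ variable. Under the hypothesis, $k\le qN/2$ and $e^{-qN/8}\le Z_N(S)$. By the Chernoff bound, fewer than $k$ of these neurons are silent with probability at most $Z_N(S)$. Since $W_S\le1$,
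$$Z_{N+k}(S)\le Z_N(S)+\sum_{J\subset\{1,\dots,N\},\,|J|=k}\mathbb E_\Pi\big[W_S(h_{N+k})\mathbf 1\{J\text{ is silent}\}\big].\tag{4}$$

Fix $J$, and delete its neurons and their outgoing weights. If $J$ is silent, the outputs on $S$ do not change. Suppose that a surviving neuron moves from position $j$ to position $j'$. The pruned network has the form of Section 2.2, with $N$ neurons, once we replace its gains by $\lambda_ja_j$, where $\lambda_j=\sqrt{d_{j'}/d_j}\le1$.

By the monotonicity of $\rho$, the density of $\lambda_ja_j$ is $\rho(t/\lambda_j)/\lambda_j\le\rho(t)/\lambda_j$. The density of the pruned parameters with respect to $\Pi$ is therefore at most
$$\prod_{j\notin J}\lambda_j^{-1}=\Big(\frac{\prod_{j\le N+k,\ j\notin J}d_j}{\prod_{j\le N}d_j}\Big)^{1/2}\le(d+N+k)^{k/2}.$$
In each summand of (4), replace the network by its pruned version and then drop the indicator. The summand is at most $(d+N+k)^{k/2}Z_N(S)$. There are at most $N^k$ summands, and the claim follows. ∎

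### B.4 Proof of Lemma 4

We first project the inputs to a line using few coordinates. Any cluster of at least two inputs has a coordinate with range at least $\Delta$. In that coordinate there is a gap of at least $\Delta/n$ between consecutive values, and we split the cluster there. After $n-1$ splits, we have at most $n-1$ coordinates such that any two inputs differ by at least $\Delta/n$ in one of them.

Let $u$ have independent uniform $[-1,1]$ entries on these coordinates and zeros elsewhere. Put $\omega=\Delta/n^3$. Each event $|\langle u,x_i-x_j\rangle|<\omega$ has probability at most $n^{-2}$, so some $u$ avoids all of them. The gate $t=(n+\langle u,x\rangle)_+$ maps the inputs to $\omega$-separated points of $[1,2n]$.

Divide these points into at most $\lceil\sqrt n\rceil$ consecutive blocks, each with at most $\lceil\sqrt n\rceil$ points. If block $j$ has endpoints $\alpha_j\le\alpha_j'$, its indicator on the training set is
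$$\iota_j=\big(1-(\alpha_j-t)_+/\omega-(t-\alpha_j')_+/\omega\big)_+.$$
Let $t_{jl}$ be the $l$-th point of block $j$ if that point exists and has label one, and let $t_{jl}=0$ otherwise. Then
$$F=\sum_l\Big(1-\omega^{-1}\Big|t-\sum_jt_{jl}\,\iota_j\Big|\Big)_+$$
interpolates $S$. It has $O(\sqrt n)$ gates, size $O(n)$, depth $O(1)$ and coefficients at most $n^3/\Delta$. Apply Lemma 7 to $3F-1$, with $j=0$, $k=N$ and $M=(n+N+d+1/\Delta)^C$. ∎

### B.5 Final form of the bounds

Since $R_0\le1$, we may assume that $s\le n$ and $n_0\ge8\log(1/\delta)$. Then $m\ge n_0/2$ except with probability $\delta$. Also, $G(x_i)=\mathbf 1_A(x_i)$ for all $i$ except with probability $\delta$. Take $k=s+10$.

*Proof of Theorem 1.* If $k>\beta n$, the asserted bound exceeds one. Otherwise $k+\log(1/Z_N(S))\le2\beta n$. For small enough $c$, the condition $\beta\le\beta_N$ lets us apply Lemma 3, which gives $\mathscr C\le Cs\log B$.

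For $t\in[0,1]$ we have $e^{\beta t}\le1+(e^\beta-1)t$. By Markov's inequality, except with probability $\delta$,
$$\beta\sum_{i\in I}(p(x_i)-y_i)^2\le(e^\beta-1)mR_0(p)+\log(1/\delta).$$
Lemmas 1 and 2 now give
$$(1-e^{-\beta})mR_0(\hat f)\le(e^\beta-1)mR_0(p)+CK.$$
Divide by $(1-e^{-\beta})m\ge\beta n_0/4$. ∎

*Proof of Theorem 2.* Call $S$ *regular* if its inputs are $\Delta$-separated and $G(x_i)=\mathbf 1_A(x_i)$ for all $i$. Separation fails with probability at most $\delta$. By Lemmas 1 and 4, outside an event of probability $4\delta$, the sample is regular and
$$R_0(\hat f)\le\frac2{n_0}\big(\mathscr F+\mathscr C+\log(1/\delta)\big).\tag{5}$$
For regular $S$, Lemma 2 gives $\mathscr F\le CK$.

In case (a), Lemma 4 verifies the hypothesis of Lemma 3. Hence $\mathscr C\le CK$.

In case (b), fix a regular $S$. Telescoping and Lemma 4 give
$$\sum_{N=N_1}^{2N_1-1}\log\frac{Z_{N+k}(S)}{Z_N(S)}=\sum_{j=0}^{k-1}\log\frac{Z_{2N_1+j}(S)}{Z_{N_1+j}(S)}\le Ckn\log B.$$
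The average of $\mathscr F+\mathscr C$ over $N$ is therefore at most $CK(1+n/N_1)$. Since $\mathscr F+\mathscr C\ge0$ and $R_0\le1$, taking expectations in (5) proves (b). ∎

## Appendix C. Proof of Theorem 3

**The distribution.** Let $D=4\min\{n,N\}$ and fix signs $\epsilon_1,\dots,\epsilon_D$. An input is $x=(t,u)$. Here $u$ lies on the unit sphere of $\mathbb R^D$, and $t=i/(D+1)$ identifies a *cell* $i\in\{0,\dots,D+1\}$.

Each cell $1\le i\le D$ has mass $1/(2D)$. In it, $u$ is uniform conditioned on $|u_i|\ge1/(100D)$, and $y=\mathbf 1\{\epsilon_iu_i>0\}$. A coordinate of a uniform point on the sphere has density at most $\sqrt D$, so the conditioning removes mass at most $1/100$.

Cell $0$ has mass $\pi_0-r/(2D)$, and cell $D+1$ has the remaining mass. In these two cells $u$ is uniform and $y=0$.

The group consists of cell $0$ and a set $J\subset\{1,\dots,D\}$ of $r$ further cells. It has mass $\pi_0$, and $P$ does not depend on $J$. With $\iota_i=(1-|(D+1)t-i|)_+$, the required circuit is
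$$G=\iota_0+\sum_{i\in J}\iota_i,\qquad p=\sum_{i\in J}\big(\sigma(100D\epsilon_iu_i)+\iota_i-1\big)_+.$$
The density bound also shows that two independent inputs are within distance $\Delta$ with probability $O(\sqrt D\Delta)$. This verifies Assumption 3.

It suffices to choose the signs and $J$ so that the expected risk, averaged over the cells in $J$, is at least $1/20$. Indeed, we then have
$$\mathbb E[R_0(\hat f)]\ge\frac{r}{40D\pi_0}=\frac{r}{160\,\pi_0\min\{n,N\}}.$$

**The case $N\ge n$.** Fix any $J$ and draw the signs uniformly. A given cell $i\in J$ has no training sample with probability at least $1-n/(2D)=7/8$. On that event $\epsilon_i$ is independent of $\hat f$, so the expected risk in the cell is at least $1/4$. Some choice of signs therefore has average risk at least $7/32$. This holds even if the algorithm knows $J$.

**The case $N<n$.** Fix any signs. A network with $N$ neurons depends on $u$ only through at most $N$ linear forms. Let $Q$ be the orthogonal projector onto their span. Since $\operatorname{tr}Q\le N=D/4$, at least half of the indices $i$ satisfy $Q_{ii}\le1/2$. Fix such an $i$.

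Let $u$ be uniform on the sphere, and put $u'=(2Q-\mathrm{Id})u$. Then $u'$ is also uniform, and the network gives the same output at $(t,u)$ and $(t,u')$. The unit vectors $e_i$ and $(2Q-\mathrm{Id})e_i$ have inner product $2Q_{ii}-1\le0$. Hence $u_i$ and $u_i'$ have opposite signs with probability at least $1/2$. When they do, the two squared losses sum to at least $1/2$.

The risk in cell $i$ is thus at least $1/8$ before conditioning, and at least $1/10$ afterwards. Every network consequently has average risk at least $1/20$ over the $D$ cells. Let $J$ consist of the $r$ cells on which the algorithm has the largest expected risk. ∎

## Appendix D. Proof of Theorem 4

### D.1 The neurons span all directions

Let $H_j=(h_j(x_i))_{i\le n}\in[0,1]^n$. Call the first $N$ neurons *rich* if the convex hull of $\pm H_1,\dots,\pm H_N$ contains $[-1/N,1/N]^n$.

**Lemma 8.** Under the hypotheses of Lemma 5, the first $N$ neurons fail to be rich with probability at most $Z_N(S)/2$.

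*Proof.* Fix $v$ with $\|v\|_\infty=1$, say with $|v_1|=1$. Fix $j\le N$ and condition on the earlier neurons.

For $i\ne1$, the inputs $x_i$ and $x_1$ differ by at least $\Delta$ in some coordinate. Since $d_j\le2N$, the variable $z_j(x_i)-z_j(x_1)$ has density at most $\rho(0)\sqrt{2N}/\Delta$. Combining this with (2), we obtain with probability at least $1/2$ that
$$\max_i|z_j(x_i)|\le\tau,\qquad\min_{i\ne1}|z_j(x_i)-z_j(x_1)|\ge8\tau\omega,\qquad\text{where }\omega=\frac{c\Delta}{n\tau\sqrt N}.$$
Require also that $a_j\in[1/(8\tau),1/(4\tau)]$, which has probability at least $c/\tau$. The numbers $t_i=a_jz_j(x_i)$ then satisfy $|t_i|\le1/4$, and $|t_i-t_1|\ge\omega$ for $i\ne1$.

Write $b_j=-t_1+u$ and consider $|u|\le\omega\le1/4$. All preactivations are below one, and only the first changes sign on this interval. Therefore $\langle v,H_j\rangle$ is an affine function of $u$ plus $v_1u_+$. On one of the two half-intervals its slope has absolute value at least $1/2$. It follows that $|\langle v,H_j\rangle|\ge\omega/8$ on a set of values of $u$ of length at least $\omega/2$. Since $|b_j|\le1/2$ there, we have shown that
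$$\Pi\big(|\langle v,H_j\rangle|\ge\omega/8\ \big|\ \text{earlier neurons}\big)\ge c\omega/\tau.$$

Take a union bound over the points $v\in N^{-1}\mathbb Z^n$ with $\|v\|_\infty=1$. All of them satisfy $\max_j|\langle v,H_j\rangle|\ge\omega/8$, except with probability at most
$$(2N+1)^n\exp\Big(-\frac{c\Delta\sqrt N}{n\log n}\Big).$$
Lemma 4 gives $Z_N(S)\ge N^{-C'n}$ for a constant $C'$. When $N\ge C(n/\Delta)^5$ with $C$ large, the displayed probability is at most $Z_N(S)/2$, and also $\omega/8\ge2n/N$.

Rounding a vector with $\|v\|_\infty=1$ to the grid changes each $\langle v,H_j\rangle$ by at most $n/N$. By homogeneity, outside the exceptional event every $v\in\mathbb R^n$ satisfies
$$\max_j|\langle v,H_j\rangle|\ge\frac nN\|v\|_\infty\ge\frac1N\|v\|_1.$$
The two outer expressions are the support functions of the convex hull and of the cube. The inclusion follows. ∎

### D.2 Proof of Lemma 5

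By Lemma 8, with probability at least $Z_N(S_{\rm out})/2$ the first $N$ neurons are rich and $h_N$ interpolates $S_{\rm out}$. Fix such neurons.

**Step 1: independent perturbations.** Let $z=(z_{N+1}(x_i))_{i\le n}$, and let $\xi\in[0,N^{-2}]^n$. Since $\sqrt{d+N}\le N$, richness provides $V\in\mathbb R^N$ with
$$\|V\|_1\le1,\qquad\frac1{\sqrt{d+N}}\sum_jV_jH_j=\xi.$$
Adding $V$ to the corresponding weights of neuron $N+1$ translates $z$ by $\xi$. Since $\log\rho$ is Lipschitz, it changes their density by a bounded factor. Hence, for every Borel set $E$,
$$\Pi(z\in E)\ge c\,\Pi(z+\xi\in E).\tag{6}$$

**Step 2: uniform variables.** Let $r=\lceil\log_2(40N^3)\rceil$. On $[0,1]$, the $r$-fold composition of $t\mapsto(2t-4(t-\tfrac12)_+)_+$ is a triangle wave with period $2^{1-r}$ and range $[0,1]$. Denote its periodic extension by $\Lambda$.

With probability at least $c/N$, the bias and gain of neuron $N+1$ satisfy $b\in[0.4,0.6]$ and $a\in[1/(20N),1/(10N)]$. Fix such values. If $\|z\|_\infty\le N$, then $h_{N+1}(x_i)=b+az_i$ for all $i$.

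Given intervals $U_i\subset[0,1]$, apply (6) to
$$E=\{z:\|z\|_\infty\le N,\ \Lambda(b+az_i)\in U_i\text{ for all }i\in I\}.$$
Average over independent $\xi_i$ that are uniform on $[0,2^{1-r}/a]\subset[0,N^{-2}]$. Each $a\xi_i$ ranges over exactly one period. For every fixed $z$, the variables $\Lambda(b+az_i+a\xi_i)$ are therefore independent and uniform on $[0,1]$. By (2), $\|z\|_\infty\le\tau\le N-1$ with probability at least $3/4$. Including the probability of the choice of $a$ and $b$, we obtain
$$\Pi\big(\Lambda(h_{N+1}(x_i))\in U_i\text{ for all }i\in I\big)\ge\frac cN\prod_{i\in I}|U_i|.\tag{7}$$

**Step 3: labels.** Define
$$\tilde p=\sigma\big((N-1)p+1-N\Lambda(h_{N+1})\big).$$
We have $\tilde p=1$ when $\Lambda(h_{N+1})\le(1-1/N)p$, and $\tilde p=0$ when $\Lambda(h_{N+1})\ge(1-1/N)p+1/N$. The event $\tilde p(x_i)=y_i$ thus corresponds to an interval $U_i$ of length $(1-1/N)\,p(y_i\mid x_i)$. Since $(1-1/N)^n\ge1/2$, inequality (7) shows that $\tilde p$ interpolates $S_{\rm in}$ with probability at least $(c/N)\prod_{i\in I}p(y_i\mid x_i)$.

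Now form the circuit (3) with $\tilde p$ in place of $p$. It has size $s+O(\log N)$ and depth $L+O(\log N)$. Apply Lemma 7 to $3F-1$, with $j=N+1$ and $M=B^C$. For a suitable $k=s+O(\log N)$, this gives
$$Z_{N+k}(S)\ge e^{-CsL\log^3B}\,Z_N(S_{\rm out})\prod_{i\in I}p(y_i\mid x_i).$$
Finally, $s\le n$ and $Z_N(S)\ge N^{-Cn}$, so Lemma 3 applies. It gives $Z_N(S)\ge B^{-Ck}Z_{N+k}(S)$, which completes the proof. ∎

### D.3 Final form of the limiting risk

We use the Chernoff bound in the following form. If $\Sigma$ is a sum of independent $[0,1]$-valued variables and $\mu=\mathbb E\Sigma$, then
$$\mathbb P\big(|\sqrt\Sigma-\sqrt\mu|>t\big)\le2e^{-t^2}.\tag{8}$$
To see this at a threshold $\kappa>0$, start from $\mathbb Ee^{\lambda\Sigma}\le\exp(\mu(e^\lambda-1))$ with $e^\lambda=\sqrt{\kappa/\mu}$. Since $\lambda\ge1-e^{-\lambda}$, the corresponding tail is at most $\exp(-(\sqrt\kappa-\sqrt\mu)^2)$.

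As before, we may assume that $s\le n$ and $n_0\ge8\log(1/\delta)$, and also that $\chi^2<\infty$.

**A change of measure.** The likelihood ratio $\prod_{i\in I}\eta(y_i\mid x_i)/p(y_i\mid x_i)$ has expectation $(1+\chi^2)^n$. It is thus at most $e^{n\chi^2}/\delta$, except with probability $\delta$. Let $\mathcal G$ be the event that this bound holds and that $S$ is regular, as defined in B.5. Then $\mathbb P(\mathcal G)\ge1-3\delta$. On $\mathcal G$, Lemma 5 gives
$$Z_N(S)\ge e^{-\Gamma}Z_N(S_{\rm out})\prod_{i\in I}\eta(y_i\mid x_i),\qquad\Gamma=CK\log^2B+n\chi^2.$$

Condition on $I$ and $S_{\rm out}$. Write $X=(x_i)_{i\in I}$ and $Y=(y_i)_{i\in I}$. For any event $\mathcal B$ concerning the trained network and $X$,
$$\begin{aligned}\mathbb P(\mathcal B\cap\mathcal G)&=\mathbb E_X\sum_{Y\in\{0,1\}^I}\mathbf 1_{\mathcal G}\,\Big(\prod_{i\in I}\eta(y_i\mid x_i)\Big)\frac{Z_N(S_{\rm out})}{Z_N(S)}\,\Pi_{\rm out}\big(\mathcal B,\ h_N(X)=Y\big)\\&\le e^\Gamma\,\mathbb E_X\big[\Pi_{\rm out}(\mathcal B)\big].\end{aligned}\tag{9}$$
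In the last expression the network is independent of $X$.

**The risk.** Let $g(x)\in[0,1]$ be the probability that a sample with features $x$ belongs to the group. Define
$$T(x,u)=g(x)\,\mathbb E_{P_0}[(u-y)^2\mid x]\in[0,1],\qquad m_0=\frac{m\pi_0}{P(x\in A)}.$$
For a fixed $f$, the sum $\sum_{i\in I}T(x_i,f(x_i))$ has conditional mean $m_0R_0(f)$. The sum $\Sigma=\sum_{i\in I}T(x_i,y_i)$ has conditional mean $m_0R_0^\star$. On $\mathcal G$ the network interpolates, so the two sums coincide at $f=\hat f$.

By (8) and (9), on $\mathcal G$ and outside a further event of probability $\delta$,
$$\Big|\sqrt\Sigma-\sqrt{m_0R_0(\hat f)}\Big|\le\sqrt{\Gamma+\log(2/\delta)}.$$
By (8) alone, except with probability $\delta$,
$$\Big|\sqrt\Sigma-\sqrt{m_0R_0^\star}\Big|\le\sqrt{\log(2/\delta)}.$$
Finally, $P(x\in A)\ge\pi_0$, so the Chernoff bound gives $m_0\ge n_0/2$ except with probability $\delta$. Adding the two inequalities and dividing by $\sqrt{m_0}$ proves Theorem 4. ∎
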